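\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\geo}{\mathrm{geo}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Rm}{Rm}

\title{Gauge Equivariant Convolutional Representations That Are\\ Deformation Stable on Every Complete Riemannian Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct gauge equivariant convolutional kernel networks (CKNs) on all complete Riemannian manifolds and prove that they are Lipschitz stable to deformations of the signal and of the domain. The construction turns every compactly supported Lipschitz filter on the Euclidean group, with arbitrary feature types, into a local layer on manifolds. This layer equals the group convolution on $\R^d$, and it agrees with the usual gauge convolution to second order in the scale. Its stability constant does not depend on the manifold: no bound on curvature, injectivity radius or volume growth is needed, and none on second derivatives of the deformation. We also show that two standard constructions lack this property. Among the diffusions generated by a connection Laplacian plus a curvature term, only the Hodge heat flow on differential forms is uniformly stable. Networks built on the exponential map degenerate into pointwise maps under arbitrarily small deformations.
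\end{abstract}

\section{Introduction}

Two geometric properties are central to the theory of convolutional neural networks (CNNs). Their layers commute with symmetries, and their outputs change little when the input is slightly deformed \citep{mallat}. The first property has been carried very far. Group equivariant CNNs \citep{cw} add rotations and reflections to translations, and gauge equivariant CNNs \citep{gauge,weiler} apply anisotropic filters to tensor-valued features on any Riemannian manifold. Stability, including stability to deformations of the domain itself, is an equal part of the programme of geometric deep learning \citep{gdl}, but its theory has not kept up.

Convolutional kernel networks \citep{mairal} are a convenient setting for that theory. \citet{bm} proved that a deformation $\tau$ of $\R^d$ moves an $N$-layer CKN representation of a signal $x$ by at most
\begin{equation}\label{eq:bm}
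\Big(C_1(1+N)\|\nabla\tau\|_\infty+\frac{C_2}{\sigma_N}\|\tau\|_\infty\Big)\|x\|,
\end{equation}
where $\sigma_N$ is the last pooling scale. \citet{source} studies this bound for group equivariant CKNs. That paper leaves open the construction of gauge equivariant CKNs on general manifolds, and suggests that Banach or Krein spaces might be used for it.

The main obstacle is a loss of one derivative. A bound on the first derivative of a deformation controls the change of metric only in $L^\infty$. Gauge equivariant layers are built from geodesics and parallel transport, which depend on derivatives of the metric. It is therefore not clear that anisotropic filters and tensor features are compatible with a bound like \eqref{eq:bm} on curved domains. In this paper we show that they are, once geodesics and parallel transport are replaced by pooled derivatives of the squared distance.

\paragraph{Contributions.}
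\begin{itemize}
\item We construct a local gauge equivariant convolution, for all feature types, which extends the Euclidean group convolution and is Lipschitz stable under bi-Lipschitz maps between arbitrary complete manifolds (Theorem~\ref{thm:main}). The constant depends only on the dimension and the filter.
\item We obtain gauge equivariant CKNs that satisfy a bound of the form \eqref{eq:bm} on all such manifolds (Theorem~\ref{thm:ckn}). They define a stable positive definite kernel between signals on different manifolds (Corollary~\ref{cor:rkhs}), so reproducing kernel Hilbert spaces (RKHSs) suffice.
\item We classify the stable diffusion layers, which turn out to exist only for differential forms (Theorem~\ref{thm:hodge}). We also show that networks built on the exponential map collapse under arbitrarily small deformations (Theorem~\ref{thm:collapse}).
\end{itemize}

\subsection{Related works}

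Convolutions in geodesic coordinates go back to \citet{masci}, and their gauge equivariant form to \citet{gauge}. A second family of layers uses the connection Laplacian \citep{sw,battiloro}. Stability on compact manifolds was studied by \citet{perlmutter} and \citet{wang}. Both treat scalar signals and spectral, hence non-directional, filters, with constants that depend on the manifold. \citet{cheng} considers truncated multipliers of the Hodge Laplacian under $C^r$ changes of the metric, and \citet{huang} consider metric perturbations of the parallel transport convolution. We know of no earlier extension of general steerable convolutions to manifolds that is Lipschitz in the $L^\infty$ norm of the metric.

Several ingredients are borrowed. The derivatives of the squared distance, or world function, are a classical tool \citep{synge}. Diffusion is used to compute logarithms and transport in \citet{sharp}, and polar factors to align tangent spaces in \citet{sw}. Localization by the wave equation is from \citet{cgt}. The continuity of the Hodge spectrum under uniform changes of metric is due to \citet{dodziuk}. On compact manifolds, \citet{akm} prove much deeper Lipschitz estimates for the Hodge--Dirac operator; our Lemma~\ref{lem:spectral} is an elementary estimate of the same kind, with a universal constant. The new part of Theorem~\ref{thm:hodge} is the converse. A related second order effect for the spin Dirac operator appears in \citet{dlv}. The proof of Theorem~\ref{thm:collapse} adapts Gallavotti's argument for the Lorentz gas \citep{gallavotti,spohn}. The passage from layers to networks follows \citet{bm}.

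\section{Gauge Equivariant Convolutional Kernel Networks}\label{sec:construction}

Fix $d\ge2$, let $H$ be $O(d)$ or $SO(d)$, and put $G=\R^d\rtimes H$. A \emph{manifold} is a smooth, connected, complete Riemannian $d$-manifold without boundary. If $H=SO(d)$, manifolds and frames are oriented and maps preserve orientation. We write $|B|$ for the volume of a set, $|A|$ for the Frobenius norm of a matrix, $s_{\min}(A)$ for its least singular value and $\pol A$ for its orthogonal polar factor. Hilbert spaces are separable. \emph{The letter $C$ denotes constants that depend only on $d$.}

\paragraph{Signals.}
A frame at $p\in X$ is a linear isometry $u:\R^d\to T_pX$. The frame bundle $\cF X$ carries the Riemannian volume times the Haar probability measure of $H$. Thus $\cF\R^d=G$. A signal is an element $x\in L^2(\cF X,\cH)$, where $\cH$ is a Hilbert space. It has \emph{type} $\rho$, for an orthogonal representation $\rho$ of $H$, if $x(uR)=\rho(R)^{-1}x(u)$. Scalar signals are those that do not depend on the frame. An operator defined on $\cF X$ involves no choice of gauge, and is in this sense gauge equivariant.

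\paragraph{Deformations.}
A deformation is a bi-Lipschitz homeomorphism $\phi:X\to X'$. Its \emph{strain} and its action on signals are defined by
\[
\eps(\phi)=\log\max(\Lip\phi,\Lip\phi^{-1}),\qquad (L_\phi x)\big(\pol(\dd\phi)\,u\big)=x(u).
\]
The operator $L_\phi$ preserves types, commutes with pointwise maps, and satisfies $\|L_\phi^{\pm1}\|\le e^{d\eps(\phi)/2}$. If $\phi^{-1}=\mathrm{id}-\tau$ on $\R^d$ and $\|\nabla\tau\|_\infty\le1/2$, then $\eps(\phi)\le2\|\nabla\tau\|_\infty$, and $L_\phi$ is Mallat's operator $L_\tau$ on scalar signals. A change of metric is the case $\phi=\mathrm{id}$.

\paragraph{Filters.}
A filter is a map $\psi$ from $G$ to the bounded operators $\cH\to\cH'$ which is Lipschitz for the distance $|y-y'|+|R-R'|$ and has $\psi(y,R)=0$ for $|y|\ge1$. In particular $\sup\|\psi\|\le\Lip\psi$. Put $\psi_\sigma(y,R)=\sigma^{-d}\psi(y/\sigma,R)$. The usual gauge convolution is
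\begin{equation}\label{eq:geo}
T^{\geo}_{\psi,\sigma}x(u)=\int_G\psi_\sigma(a)\,x(u\cdot a)\,da .
\end{equation}
Here $u\cdot(y,R)$ is obtained by transporting $u$ along $t\mapsto\exp_p(t\,uy)$, $0\le t\le1$, and then composing with $R$ on the right. The map $u\mapsto u\cdot a$ preserves measure by Liouville's theorem, so $\|T^{\geo}_{\psi,\sigma}\|\le C\Lip\psi$. On $\R^d$ it is the group law, and \eqref{eq:geo} is the group convolution.

A \emph{steerable} filter from type $\rho$ to type $\rho'$ is one of the form $\psi(y,R)=\Theta(y)\rho(R)$ with $\Theta(Ry)=\rho'(R)\Theta(y)\rho(R)^{-1}$.

We now construct a replacement for \eqref{eq:geo} at scale $\sigma=1$. At scale $\sigma$ it is defined by applying the same construction to the metric $\sigma^{-2}g$. Rescaling all metrics by one factor changes neither strains nor operator norms, so we take $\sigma=1$ in the proofs.

\paragraph{Pooled gradient operator.}
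Fix, once and for all, an even real function $\theta\in C_c^\infty(-1,1)$ with integral $1$. Let $\Delta\ge0$ be the Laplacian on functions, and put
\[
S=\int\theta(t)\cos(t\sqrt\Delta)\,dt,\qquad D=\nabla S .
\]
The spectral theorem gives $\|D\|_{L^2\to L^2}\le C$. Waves travel at unit speed \citep{cgt}, so the restriction of $Df$ to an open set depends only on $f$ and on the metric in the $1$-neighbourhood of that set. In particular, $D$ acts on $L^2_{\mathrm{loc}}$.

\paragraph{Relative pose.}
Let $\Omega(p,q)=-\frac12\dist(p,q)^2$. Applying $D$ in the first variable, and in both variables, we define
\begin{equation}\label{eq:pose}
\ell=(D\otimes I)\Omega,\qquad \Pi=(D\otimes D)\Omega .
\end{equation}
These fields are locally square integrable on $X\times X$. The vector $\ell(p,q)\in T_pX$ replaces $\log_pq$. The tensor $\Pi(p,q)\in T_pX\otimes T_qX$, seen as a linear map $T_qX\to T_pX$, replaces parallel transport.

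\paragraph{Convolution operator.}
Since $\Pi$ need not be orthogonal, we extend the filter to all $d\times d$ matrices by
\begin{equation}\label{eq:Psi}
\Psi(y,A)=\min\big(1,s_{\min}(A)\big)\,\psi(y,\pol A),
\end{equation}
with $\Psi(y,A)=0$ if $A$ is singular or $\pol A\notin H$. Let $v_d$ be the volume of the Euclidean unit ball, and put
\[
\chi(r)=\min\big(1,(2-r)_+\big),\qquad \zeta(r)=v_dr^d\,(1-|r-15|)_+,\qquad n(p)=\sup_{r>0}\frac{\zeta(r)}{|B(p,r)|}.
\]
The weight $n$ compensates for the local volume. We take a supremum over $r$ because the volume of one fixed ball can change greatly under a small strain. For frames $u$ at $p$ and $v$ at $q$, define
\begin{equation}\label{eq:kernel}
\begin{split}
k(u,v)&=n(p)\,\chi\big(\dist(p,q)\big)\,\Psi\big(u^{-1}\ell(p,q),\;u^{-1}\Pi(p,q)\,v\big),\\
T^X_{\psi,1}x(u)&=\int_{\cF X}k(u,v)\,x(v)\,dv .
\end{split}
\end{equation}

\begin{theorem}[Stable gauge equivariant convolution]\label{thm:main}
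For every manifold $X$, filter $\psi$ and scale $\sigma>0$, the operator $T^X_{\psi,\sigma}$ is linear in $\psi$, has norm at most $C\Lip\psi$, and has the following properties.
\begin{enumerate}
\item[(i)] It commutes with isometries. A steerable filter maps signals of type $\rho$ to signals of type $\rho'$. The output over an open set depends only on the signal within distance $2\sigma$ and the metric within distance $16\sigma$ of that set.
\item[(ii)] On $\R^d$ it is exactly the group convolution with $\psi_\sigma$.
\item[(iii)] For every deformation $\phi:X\to X'$ with $\eps(\phi)\le1$,
\[
\big\|T^{X'}_{\psi,\sigma}L_\phi-L_\phi T^X_{\psi,\sigma}\big\|\le C\,\Lip(\psi)\,\eps(\phi).
\]
\item[(iv)] If the sectional curvatures of $X$ lie in $[-\Lambda,\Lambda]$ and its injectivity radius is at least $40\sigma$, then
\[
\big\|T^X_{\psi,\sigma}-T^{\geo}_{\psi,\sigma}\big\|\le C\,\Lip(\psi)\,\Lambda\sigma^2 .
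\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i) and (ii)]
Every object in \eqref{eq:kernel} is determined by the metric, and \eqref{eq:Psi} is linear in $\psi$. Since $\pol(R^{-1}A)=R^{-1}\pol A$, a steerable filter gives $k(uR,v)=\rho'(R)^{-1}k(u,v)$. Locality follows from that of $D$ and from the supports of $\chi$ and $\zeta$.

On $\R^d$, the operator $S$ is convolution with a compactly supported radial function of integral $1$. It therefore fixes affine functions and changes $|p-q|^2$ by a constant. Hence $\ell(p,q)=q-p$ and $\Pi=I$. Also $n=1$, and $\chi=1$ on the support of $\psi$. Thus $k(u,v)=\psi(u^{-1}v)$, with the product taken in $G$.
\end{proof}

The norm bound, (iii) and (iv) are proved in Section~\ref{sec:stability}. Together, (iii) and (iv) describe the layer on rough domains. If $X'$ is within strain $\eps\le 1$ of a manifold $X$ as in (iv), then the layer on $X'$ reproduces the gauge convolution of $X$ up to $C\Lip(\psi)(\eps+\Lambda\sigma^2)$, however large the curvature of $X'$ is.

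\paragraph{Patch extraction and pooling operators.}
We start from a $G$-equivariant CKN. Let $h$ be a scalar filter that is a probability density on $G$, and let $\sigma_0,\dots,\sigma_N$ be scales. Let $S_k\subset G$ be patches, each with a probability measure, whose translation parts have length at most $\kappa\sigma_{k-1}$. On $G$ one sets
\[
A_kx(u)=\int_G h_{\sigma_k}(a)\,x(ua)\,da,\qquad P_kx(u)=\big(x(uv)\big)_{v\in S_k}.
\]
The block $P_kA_{k-1}$ is the group convolution whose filter at $a$ sends $\xi\in\cH_{k-1}$ to $(h_{\sigma_{k-1}}(v^{-1}a)\xi)_{v\in S_k}\in L^2(S_k,\cH_{k-1})$. This is the dilation, to scale $(1+\kappa)\sigma_{k-1}$, of a filter $\psi_k$ with
\begin{equation}\label{eq:lip}
\Lip\psi_k\le(1+\kappa)^{d+1}\Lip h,
\end{equation}
because left multiplication is an isometry of $G$. Let $T_k$ be the corresponding operator of Theorem~\ref{thm:main}, let $T_{N+1}=T^X_{h,\sigma_N}$, and apply spectral normalization:
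\[
W_k=T_k/\max(1,\|T_k\|).
\]
The normalizing factor is one scalar per layer, and it equals $1$ on $\R^d$.

\paragraph{Kernel mapping operator.}
Let $\varphi_k$ be the feature map, with values in the RKHS $\cH_k$, of a homogeneous dot product kernel $\|z\|\|z'\|\sum_jb_j\cos^j\angle(z,z')$ on $L^2(S_k,\cH_{k-1})$. We assume $b_j\ge0$, $\sum b_j=1$ and $\sum jb_j\le1$. Then $\varphi_k$ preserves norms and is non-expansive \citep[Lemma~1 and the remark following it]{bm}. Put $M_kx(u)=\varphi_k(x(u))$. The \emph{gauge equivariant CKN} on $X$ is
\[
\Phi^X_N=W_{N+1}M_NW_N\cdots M_1W_1 .
\]
It is non-expansive and commutes with isometries.

\subsection{Examples of gauge equivariant CKNs}

\paragraph{Euclidean CKNs.}
By (ii), $\Phi_N^{\R^d}=A_NM_NP_N\cdots A_1M_1P_1A_0$ is the $G$-equivariant CKN. Compact support is not essential. A Gaussian in $y$ times a Lipschitz function of $R$ is a sum of filters at scales $2^j\sigma$ with summable Lipschitz constants, so (ii) and (iii) extend to it by summation.

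\paragraph{Spherical CKNs.}
For $X=S^2$ and $H=SO(2)$ we have $\cF X=SO(3)$. By (i), every $W_k$ is a group convolution on $SO(3)$.

\paragraph{CKNs on meshes.}
The construction and the proof of (iii) use smoothness only through two facts. The exterior derivative is a closed operator on $L^2$ forms that commutes with bi-Lipschitz maps, and scalar waves have unit speed. Both hold on closed polyhedral surfaces, the first by \citet{teleman} and the second by the Davies--Gaffney estimate \citep{sikora}. For a shape-regular mesh of size $\delta$ inscribed in a smooth closed surface, the nearest point projection has strain $O(\delta^2)$ \citep{dziuk}. By Theorem~\ref{thm:ckn} below, the networks on the polyhedral and the smooth surface differ by $O(N\delta^2)\|x\|$, uniformly in the scales.

\section{Stability Analysis of Gauge Equivariant CKNs}\label{sec:stability}

The strain controls the change of $\Omega$ pointwise, and we show first that it controls the change of $D$ in operator norm. It follows that the relative pose is stable in mean square. Lemma~\ref{lem:schur} then turns this into an operator bound without any assumption on volume growth.

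Let $\cD=\dd+\dd^*$ be the self-adjoint Hodge--Dirac operator on $L^2$ differential forms. Forms are the signals of type $\bigwedge\R^d$. Primes refer to $X'$.

\begin{lemma}\label{lem:spectral}
For every Schwartz function $m$ there is a constant $C_m$, depending only on $m$ and $d$, such that $\|m(\cD')L_\phi-L_\phi m(\cD)\|\le C_m\,\eps$ for every deformation $\phi:X\to X'$ of strain $\eps\le1$.
\end{lemma}

\begin{proof}
Pull-back by $\phi$ is an isomorphism of the spaces of $L^2$ forms that commutes with the distributional $\dd$ \citep{teleman}. It differs from $L_\phi^{-1}$ by a pointwise factor $I+O(\eps)$, so we may use it in place of $L_\phi^{-1}$. We then have one complexified space, one closed operator $\dd$, and two equivalent inner products with
\begin{equation}\label{eq:products}
|\langle\alpha,\beta\rangle'-\langle\alpha,\beta\rangle|\le C\eps\|\alpha\|\|\beta\| .
\end{equation}
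The operator $\cD'$ is $\dd$ plus its adjoint for the primed product.

Let $\alpha=(\cD+i)^{-1}\xi$ and $\beta=(\cD'-i)^{-1}\eta$. Since $\dd^2=0$, the ranges of $\dd$ and of its adjoint are orthogonal. Hence $\|\alpha\|,\|\dd^*\alpha\|\le\|\xi\|$ and $\|\beta\|',\|\dd\beta\|'\le\|\eta\|'$. Now
\[
\big\langle(\cD'+i)^{-1}\xi-(\cD+i)^{-1}\xi,\ \eta\big\rangle'
=\langle\cD\alpha,\beta\rangle'-\langle\alpha,\cD'\beta\rangle'
=\langle\dd^*\alpha,\beta\rangle'-\langle\alpha,\dd\beta\rangle' .
\]
The last expression vanishes if the primes are removed. By \eqref{eq:products} it is therefore at most $C\eps\|\xi\|\|\eta\|$ in modulus.

So the Cayley transforms $U=I-2i(\cD+i)^{-1}$ and $U'$ satisfy $\|U-U'\|\le C\eps$. Each is unitary for its own product, so all their powers have norm at most $C$. Telescoping gives $\|U^j-U'^j\|\le C|j|\eps$ for $j\in\mathbb Z$. A Schwartz function of $\lambda$ is a smooth function of $(\lambda-i)/(\lambda+i)$ on the circle. Hence $m(\cD)=\sum c_jU^j$ and $m(\cD')=\sum c_jU'^j$ with $\sum|jc_j|<\infty$, and the claim follows.
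\end{proof}

From now on we identify points of $X$ and $X'$ by $\phi$, and tangent vectors and frames by $\pol(\dd\phi)$. Then $L_\phi$ is the identity. Distances change by a factor in $[e^{-\eps},e^\eps]$, and volumes by a factor in $[e^{-d\eps},e^{d\eps}]$. Unprimed balls, volumes and norms are those of $X$.

\begin{lemma}[Local stability]\label{lem:local}
Let $k$ and $k'$ be the kernels \eqref{eq:kernel} on $X$ and $X'$, formed with any function $\Psi$ such that $\sup\|\Psi\|\le1$ and $\Lip\Psi\le1$. Suppose $\eps\le1/10$. Put
\[
a_0(p,q)=\sup_{u,v}\big(\|k(u,v)\|+\|k'(u,v)\|\big),\qquad a_1(p,q)=\sup_{u,v}\|k(u,v)-k'(u,v)\|,
\]
where $u$ and $v$ range over the frames at $p$ and $q$. Both functions vanish when $\dist(p,q)\ge3$, and for every $z\in X$,
\[
\|a_0\|_{L^2(B(z,3)\times B(z,6))}\le C,\qquad \|a_1\|_{L^2(B(z,3)\times B(z,6))}\le C\eps .
\]
\end{lemma}

\begin{proof}
The support property holds since $2e^\eps<3$. Put $B=B(z,6)$ and $\hat B=B(z,8)$.

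\emph{The pose.} The operator $D$ is the restriction to functions of $m(\cD)$, where $m(\lambda)=\lambda\int\theta(t)\cos(t\lambda)\,dt$. Lemma~\ref{lem:spectral} gives $\|D-D'\|\le C\eps$, and so $\|D\otimes D-D'\otimes D'\|\le C\eps$. Both $D$ and $D'$ move supports by less than $2$. On $B\times B$ we may therefore compute \eqref{eq:pose} after multiplying $\Omega$ and $\Omega'$ by the indicator of $\hat B\times\hat B$. On that set $|\Omega|\le C$ and $|\Omega-\Omega'|\le C\eps$. The indicator has $L^2$ norm $|\hat B|$, so
\begin{equation}\label{eq:posebound}
\|\ell-\ell'\|_{L^2(B\times B)}+\|\Pi-\Pi'\|_{L^2(B\times B)}\le C\eps\,|\hat B| .
\end{equation}

\emph{The weight.} We claim that
\begin{equation}\label{eq:n}
n(p)+n'(p)\le\frac{C}{|B(p,11)|},\qquad |n(p)-n'(p)|\le\frac{C\eps}{|B(p,11)|}.
\end{equation}
Only radii $r\in[14,16]$ matter. Since $14e^{-2\eps}>11$, the balls about $p$ of radius $e^{-\eps}r$ in both metrics contain $B(p,11)$. This gives the first bound. As $B'(p,r)\supset B(p,e^{-\eps}r)$ and $\zeta$ is Lipschitz,
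\[
\frac{\zeta(r)}{|B'(p,r)|'}\le e^{d\eps}\,\frac{\zeta(e^{-\eps}r)+C\eps}{|B(p,e^{-\eps}r)|}\le n(p)+\frac{C\eps}{|B(p,11)|}.
\]
Taking the supremum over $r$, and then exchanging the two metrics, gives the second bound.

\emph{The kernel.} If $p\in B(z,3)$, then $\hat B\subset B(p,11)$. Also $|\chi(\dist)-\chi(\dist')|\le C\eps$. For such $p$, \eqref{eq:n} gives
\[
a_0\le\frac{C}{|\hat B|},\qquad a_1\le\frac{C}{|\hat B|}\big(\eps+|\ell-\ell'|+|\Pi-\Pi'|\big).
\]
Take $L^2$ norms and use \eqref{eq:posebound}. The volume $|\hat B|$ cancels.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
By linearity we may assume $\Lip\psi=1/2$. By Lemma~\ref{lem:polar}, $\Psi$ then satisfies the hypotheses of Lemma~\ref{lem:local}. Lemma~\ref{lem:schur}, applied to $a_0$ with $X'=X$, gives the norm bound.

(iii) For $1/10\le\eps\le1$ this follows from the norm bound. For $\eps\le1/10$, the kernel of $T^{X'}_{\psi,1}-T^X_{\psi,1}$ with respect to the measure of $\cF X$ is bounded by $a_1+C\eps a_0$. The second term accounts for the change of volume. Lemmas~\ref{lem:local} and \ref{lem:schur} give the claim.

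(iv) Both operators are bounded, so we may assume that $\Lambda$ is smaller than a dimensional constant. Fix $z$ and use normal coordinates $y$ on $B(z,40)$. By the Jacobi equation, the coordinate frame differs by $O(\Lambda)$ from the orthonormal frame obtained by radial transport from $z$. In particular $g_{ij}=\delta_{ij}+O(\Lambda)$.

Using a cut-off, define a metric on $\R^d$ that equals $g$ for $|y|\le30$, is Euclidean for $|y|\ge35$, and is within strain $C\Lambda$ of the Euclidean metric. By locality, its kernel equals the kernel $k$ of $X$ when $p\in B(z,3)$. Write $\bar u\in G$ for the Euclidean frame identified with $u$. By (ii) and Lemma~\ref{lem:local},
\begin{equation}\label{eq:flat}
\Big\|\sup_{u,v}\|k(u,v)-\psi(\bar u^{-1}\bar v)\|\Big\|_{L^2(B(z,3)\times B(z,6))}\le C\Lambda .
\end{equation}

The kernel of \eqref{eq:geo} is $k^{\geo}(u,v)=j(p,q)\,\psi(u^{-1}\log_pq,\,u^{-1}\Gamma_{pq}v)$. Here $\Gamma_{pq}$ is parallel transport from $q$ to $p$, and $j=1+O(\Lambda)$ is the Jacobian of $\log_p$. In the radial frame, the connection form at $y$ is $\int_0^1t\Rm_{ty}(y,\cdot)\,dt=O(\Lambda)$. Along a geodesic of length at most $3$ from $p\in B(z,3)$, every parallel unit field, the velocity included, therefore has coordinates that are constant up to $O(\Lambda)$. Hence $\log_pq=q-p+O(\Lambda)$ and $\Gamma_{pq}=I+O(\Lambda)$ in coordinates. So \eqref{eq:flat} also holds with $k^{\geo}$ in place of $k$. As $z$ is arbitrary, Lemma~\ref{lem:schur} applied to $k-k^{\geo}$ proves (iv).
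\end{proof}

To obtain local invariance we end the network with an isotropic pooling $\bar A_\sigma$. This is the operator \eqref{eq:kernel} at scale $\sigma$ with the constant function $\Psi=I/\int_{\R^d}\chi(|y|)\,dy$.

\begin{theorem}[Stability bound]\label{thm:ckn}
Let $C_1=C(1+\kappa)^{d+1}\Lip h$. For all manifolds $X,X'$, every deformation $\phi:X\to X'$ with $\eps(\phi)\le1$, and every signal $x$,
\begin{equation}\label{eq:equiv}
\|\Phi^{X'}_N(L_\phi x)-L_\phi\Phi^X_N(x)\|\le C_1(1+N)\,\eps(\phi)\,\|x\| .
\end{equation}
If $X'=X$, then for every $\sigma>0$,
\begin{equation}\label{eq:inv}
\|\bar A_\sigma\Phi^X_N(L_\phi x)-\bar A_\sigma\Phi^X_N(x)\|\le\Big(C_1(1+N)\,\eps(\phi)+\frac C\sigma\sup_p\dist\big(p,\phi(p)\big)\Big)\|x\| .
\end{equation}
\end{theorem}

\begin{proof}
We allow the factor $C$ in $C_1$ to change from line to line. By (iii) and \eqref{eq:lip}, $\|T_k'L_\phi-L_\phi T_k\|\le C_1\eps$. Since $\|T_k\|,\|T_k'\|\le C_1$ and $\|L_\phi^{\pm1}\|\le e^{d\eps/2}$, the normalizing factors $\nu=\max(1,\|T_k\|)$ and $\nu'$ differ by at most $C_1\eps$. Hence
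\[
\|W_k'L_\phi-L_\phi W_k\|\le\frac{C_1\eps}{\nu'}+C\|T_k\|\,\frac{|\nu-\nu'|}{\nu\nu'}\le C_1\eps .
\]
Let $x_k$ and $x_k'$ be the feature maps of $x$ and $L_\phi x$ after $k$ layers. Then $\|x_k\|\le\|x\|$. The maps $M_k$ and $W_k'$ are non-expansive and $M_k$ commutes with $L_\phi$, so
\[
\|x_k'-L_\phi x_k\|\le\|x_{k-1}'-L_\phi x_{k-1}\|+C_1\eps\|x\| .
\]
Summing over the $N+1$ linear blocks gives \eqref{eq:equiv}.

The proof of Theorem~\ref{thm:main} also gives $\|\bar A_\sigma\|\le C$ and $\|\bar A_\sigma L_\phi-L_\phi\bar A_\sigma\|\le C\eps$. The latter error is absorbed in $C_1\eps$, since $\Lip h\ge1/v_d$. For \eqref{eq:inv} it remains to show that $\|L_\phi\bar A_1-\bar A_1\|\le Ct$, where $t=\sup_p\dist(p,\phi(p))$. We may assume $t\le1/10$. The kernel of $L_\phi\bar A_1$ is that of $\bar A_1$ with $p$ replaced by $p_1=\phi^{-1}(p)$. We have $B(p_1,r)\supset B(p,r-t)$, and the same with $p$ and $p_1$ exchanged. The argument for \eqref{eq:n} thus gives $|n(p)-n(p_1)|\le Ct/|B(p,11)|$. The two kernels therefore differ by at most $Ct/|B(p,11)|$, and they vanish for $\dist(p,q)\ge3$. Lemma~\ref{lem:schur} finishes the proof.
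\end{proof}

The proof uses only that the $M_k$ are pointwise, non-expansive and fix $0$. So \eqref{eq:equiv} also holds for spectrally normalized ReLU networks with arbitrary learned filters $\psi_k$, with $C\sum_k\Lip\psi_k$ in place of $C_1(1+N)$.

\begin{corollary}[Stability in the RKHS]\label{cor:rkhs}
For closed $X$, put $\bar\Phi(X,x)=|X|^{-1/2}\int_{\cF X}\Phi_N^X(x)\in\cH_N$. Then $\langle\bar\Phi(X,x),\bar\Phi(X',x')\rangle$ is an isometry invariant positive definite kernel on pairs of a closed manifold and a signal. Every function $f$ in its RKHS satisfies, for $\eps(\phi)\le1$,
\[
|f(X',L_\phi x)-f(X,x)|\le C_1(1+N)\,\eps(\phi)\,\|f\|\,\|x\| .
\]
\end{corollary}

\begin{proof}
Global pooling has norm $1$. The measures $|X|^{-1/2}du$ and $|X'|^{-1/2}du'$ differ by a factor $1+O(\eps)$. So \eqref{eq:equiv} gives $\|\bar\Phi(X',L_\phi x)-\bar\Phi(X,x)\|\le C_1(1+N)\eps\|x\|$. Now apply the Cauchy--Schwarz inequality.
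\end{proof}

\section{Instability of Diffusion and Geodesic Layers}

One could try to avoid \eqref{eq:pose} by pooling the features with a heat flow, or by using \eqref{eq:geo} directly. In this section we determine what happens in each case.

\subsection{Classification of stable diffusion layers}

Let $\rho$ be an orthogonal representation of $H$ on a finite dimensional space $V$. Let $\cQ$ be an $H$-equivariant linear map from algebraic curvature tensors to symmetric endomorphisms of $V$. On signals of type $\rho$, consider
\[
\cL=\nabla^*\nabla+\cQ(\Rm).
\]
This class contains the connection, Hodge, Lichnerowicz and conformal Laplacians. On a manifold whose curvature is bounded, by any constant, $\cL$ is essentially self-adjoint and bounded below. We say that $\cL$ is of \emph{Hodge type} if $V$ is a subrepresentation of a sum of copies of $\bigwedge\R^d$ and $\cL$ is the restriction of the Hodge Laplacian.

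\begin{theorem}[Only the Hodge diffusion is stable]\label{thm:hodge}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\cL$ is of Hodge type.
\item[(b)] $\|e^{-t\cL'}L_\phi-L_\phi e^{-t\cL}\|\le C\eps$ for all $t>0$ and all deformations of strain $\eps\le1$ between manifolds of bounded curvature.
\item[(c)] The same holds with $C\eps$ replaced by some function $\omega(\eps)$ that tends to $0$ with $\eps$.
\end{enumerate}
If $d\ge3$, they are also equivalent to continuity at one metric:
\begin{enumerate}
\item[(d)] $L_{\mathrm{id}}^{-1}e^{-\cL_{g_n}}L_{\mathrm{id}}\to e^{-\cL_g}$ in norm whenever smooth metrics $g_n$ on $\R^d/\mathbb Z^d$ converge uniformly to the standard flat metric $g$.
\end{enumerate}
For the connection Laplacian, (d) fails in every dimension $d\ge2$ unless $\rho$ is trivial on $SO(d)$.
\end{theorem}

The proof is in Appendix~\ref{app:hodge}. Thus vector diffusion is unstable, and adding the Ricci term is the only repair. For features of angular frequency two or more, such as traceless symmetric tensors, no curvature term gives uniform stability. Theorem~\ref{thm:main} nevertheless provides stable pooling for all of them.

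\subsection{Collapse of geodesic layers}

\begin{theorem}\label{thm:collapse}
On every closed manifold $(X,g)$ there are smooth metrics $g_n\to g$, uniformly, with the following property. For every filter $\psi$, scale $\sigma$ and scalar signal $x$, the convolution \eqref{eq:geo} of $x$ in the metric $g_n$ converges in $L^2$ to $\big(\int_G\psi\big)x$. Consequently, on scalar inputs, every network made of such convolutions and pointwise Lipschitz maps converges to a pointwise map.
\end{theorem}

The proof is in Appendix~\ref{app:collapse}. After global pooling, the limiting network sees only the histogram of its input. The networks of Section~\ref{sec:construction} converge, along the same metrics, to their values at $g$.

\section{Conclusion and Future Work Directions}

Anisotropic filters, arbitrary feature types, locality and Lipschitz deformation stability can all be had at once on every complete Riemannian manifold, with constants that do not depend on the manifold. The exponential map does not provide this, and Laplace-type diffusions are uniformly stable only on differential forms.

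Our results have limits. Filters must be Lipschitz along $H$, so pooling general signals on $G$ over translations alone is not covered. At scales where the manifold is far from Euclidean the layers remain stable, but they may attenuate the signal, and we prove no lower bound there. We have not optimized the dependence on $d$, $\kappa$ or $N$, and we have not tested the layers numerically. They require only local distances, a scalar wave filter and a gradient, so a fully discrete version is a natural next step.

\appendix

\section{Some Useful Mathematical Tools}

The first lemma takes the place of Schur's test when a kernel is controlled only in mean square.

\begin{lemma}\label{lem:schur}
Let $T$ be an integral operator on $\cF X$ whose kernel satisfies $\|k(u,v)\|\le a(p,q)$, where $a(p,q)=0$ for $\dist(p,q)\ge3$. Then
\[
\|T\|\le\sup_{z\in X}\|a\|_{L^2(B(z,3)\times B(z,6))}.
\]
\end{lemma}

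\begin{proof}
Let $f(q)$ be the $L^2$ norm of $x$ on the fibre over $q$. By the Cauchy--Schwarz inequality,
\[
\|Tx(u)\|^2\le\int_Xa(p,q)^2\,dq\int_{B(p,3)}f(z)^2\,dz .
\]
Integrating in $u$ and exchanging the order of integration gives
\[
\|Tx\|^2\le\int_Xf(z)^2\int_{B(z,3)}\int_Xa(p,q)^2\,dq\,dp\,dz .
\]
Only $q\in B(z,6)$ contributes to the inner integral.
\end{proof}

\begin{lemma}\label{lem:polar}
The extension \eqref{eq:Psi} satisfies $\sup\|\Psi\|\le\Lip\psi$ and $\Lip\Psi\le2\Lip\psi$.
\end{lemma}

\begin{proof}
The first bound is clear. The two components of $O(d)$ are at distance at least $2$, so extending $\psi$ by zero to $\R^d\times O(d)$ does not increase $\Lip\psi$. Let $A=UP$ and $A'=U'P'$ be polar decompositions, with least singular values $s\le s'$. The symmetric part of $I-U^\top U'$ is $\frac12(U-U')^\top(U-U')$, so
\[
\langle A-A',U-U'\rangle=\operatorname{tr}P(I-U^\top U')+\operatorname{tr}P'(I-U'^\top U)\ge\tfrac12(s+s')\,|U-U'|^2 .
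\]
Hence $s|U-U'|\le|A-A'|$, a case of the inequality of \citet{li}. Also $s'-s\le|A-A'|$. The claim now follows from
\[
\|\Psi(y,A)-\Psi(y',A')\|\le(s'-s)\sup\|\psi\|+\min(1,s)\Lip(\psi)\big(|y-y'|+|U-U'|\big).\qedhere
\]
\end{proof}

\section{Classification of Stable Diffusion Layers}\label{app:hodge}

We prove Theorem~\ref{thm:hodge}. Lemma~\ref{lem:spectral} with $m(\lambda)=e^{-\lambda^2}$, applied to rescaled metrics, gives (a)$\Rightarrow$(b). The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are immediate in every dimension. We assume (d), and also (c) when $d=2$, and prove (a).

Let $e_0,\dots,e_{d-1}$ be the standard basis. Let $J_{ab}$ be the skew endomorphism of $V$ that generates rotations in the plane $e_a\wedge e_b$. Since $e^{2\pi J_{ab}}=I$, its eigenvalues lie in $i\mathbb Z$. Let $Q_{ab}=Q_{ba}$ be the value of $\cQ$ on the curvature tensor $(e_a\wedge e_b)^{\otimes2}$, normalized so that this plane has sectional curvature $1$. For the Hodge Laplacian, the Weitzenb\"ock formula says that $Q_{ab}=-J_{ab}^2$ \citep[Chapter~9]{petersen}.

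\paragraph{Step 1: reduction to one variable.}
On the torus with coordinates $z,y_1,\dots,y_{d-1}$, consider the metrics
\[
dz^2+\sum_je^{2f_j(z)}dy_j^2
\]
and the frame $\partial_z,\ e^{-f_j}\partial_{y_j}$. In this frame $L_{\mathrm{id}}$ acts as the identity. A section $s(z)$ that does not depend on $y$ has covariant derivatives $s'$ and $\pm f_j'J_{0j}s$, where primes now denote $d/dz$. The curvature operator is diagonal, with sectional curvatures $K_{0j}=-f_j''-f_j'^2$ and $K_{ij}=-f_i'f_j'$. Thus $\cQ(\Rm)=\sum_{a<b}K_{ab}Q_{ab}$.

Put $F=\sum f_j$ and $Q(\xi)=\sum\xi_jQ_{0j}$. Integration by parts gives
\[
-\int\langle Q(f'')s,s\rangle e^F\,dz=\int\big(2\langle Q(f')s,s'\rangle+F'\langle Q(f')s,s\rangle\big)e^F\,dz .
\]
Completing the square, we obtain
\begin{equation}\label{eq:form}
\langle\cL s,s\rangle=\int_0^1\Big(|s'+Q(f')s|^2+\langle Z(f')s,s\rangle\Big)e^F\,dz,
\end{equation}
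where
\[
Z(\xi)=-\sum_j\xi_j^2\big(J_{0j}^2+Q_{0j}^2\big)+\sum_{i<j}\xi_i\xi_j\big(Q_{0i}+Q_{0j}-Q_{ij}-Q_{0i}Q_{0j}-Q_{0j}Q_{0i}\big).
\]

Sections independent of $y$ form an invariant subspace of $\cL$. By (d), if $f\to0$ uniformly, the eigenvalues of $\cL$ on this subspace converge to those of $-d^2/dz^2$. In particular, \emph{the lowest $\dim V$ eigenvalues tend to $0$}.

We compute these limits by substituting $s=e^{-A}w$ with $A=Q(f)$. This changes $L^2$ norms by a factor $1+o(1)$. Expanding the exponential gives
\begin{equation}\label{eq:gauge}
s'+A's=e^{-A}\Big(w'+\tfrac12[A,A']w+O(|A|^2|A'|)\,w\Big).
\end{equation}
In the next two steps, \eqref{eq:form} differs from a constant coefficient form by $o(1)\|w\|_{H^1}^2$. By the min--max principle, its eigenvalues then converge to those of that form.

\paragraph{Step 2: an oscillation.}
Take $f=\xi\sin(2\pi nz)/(2\pi n)$ and let $n\to\infty$. Then $Z(f')=\frac12(1+\cos4\pi nz)Z(\xi)$. After an integration by parts, the oscillating term contributes $O(1/n)\|w\|_{H^1}^2$. The limiting form is therefore
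\[
\int_0^1|w'|^2+\tfrac12\langle Z(\xi)w,w\rangle\,dz .
\]
For small $\xi$, its lowest $\dim V$ eigenvalues are those of $\frac12Z(\xi)$. Hence $Z\equiv0$, that is,
\begin{equation}\label{eq:alg}
Q_{0j}^2=-J_{0j}^2,\qquad Q_{ij}=Q_{0i}+Q_{0j}-Q_{0i}Q_{0j}-Q_{0j}Q_{0i}.
\end{equation}
In particular, $Q_{0j}$ has integer eigenvalues. If $\cQ=0$, then $J_{01}=0$, so $\rho$ is trivial on $SO(d)$. This used only (d), and proves the last assertion of the theorem.

We show next that $Q_{01}$ has only the eigenvalues $0$ and $1$.

\paragraph{Step 3: a helix, for $d\ge3$.}
Take $f=c\,n^{-1/2}(\cos2\pi nz,\sin2\pi nz,0,\dots,0)$. Then $[A,A']=2\pi c^2Y$ with $Y=[Q_{01},Q_{02}]$, and $|A|^2|A'|=O(n^{-1/2})$. Since $Z=0$, the limiting form given by \eqref{eq:gauge} is $\int_0^1|w'+\pi c^2Yw|^2\,dz$. For small $c\neq0$, its lowest $\dim V$ eigenvalues are those of $\pi^2c^4Y^\top Y$. Hence $Y=0$.

Put $E_{ab}=I-2Q_{ab}$. The second identity in \eqref{eq:alg} now reads $E_{12}=E_{01}E_{02}$. By equivariance we may exchange the indices $0$ and $1$, so $E_{02}=E_{01}E_{12}=E_{01}^2E_{02}$. The eigenvalues of $E_{02}$ are odd integers, so it is invertible. Thus $E_{01}^2=I$, as required.

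\paragraph{Step 4: a cone, for $d=2$.}
Here $Q_{01}$ commutes with $J_{01}$. Let $k\in\mathbb Z$ be an eigenvalue of $Q_{01}$. By \eqref{eq:alg}, $J_{01}$ has eigenvalues $\pm ik$ on the complexified eigenspace, and both signs occur because $V$ is real. On an oriented surface with Gauss curvature $K$, the complexification of $\cL$ therefore has a summand $\nabla^*\nabla+kK$ acting on the $k$-th power of the canonical bundle. By the Bochner--Kodaira identity this summand is $2\bar\partial^*\bar\partial$. It is nonnegative, and its kernel consists of the holomorphic $k$-differentials in $L^2$.

Let $\gamma:[0,\infty)\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. For $\beta>0$, let $X_\beta$ be the plane with the metric
\[
dr^2+r^2\beta^{2\gamma(r)}d\vartheta^2 .
\]
It is complete and has bounded curvature. The identity $X_\beta\to X_{\beta_0}$ has strain at most $|\log(\beta/\beta_0)|$. The coordinate $w=\exp\big(\int r^{-1}\beta^{-\gamma(r)}dr+i\vartheta\big)$ maps $X_\beta$ conformally onto $\mathbb C$. For large $|w|$, the metric is a constant times $|w|^{2(\beta-1)}|dw|^2$.

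The differentials $w^j\,dw^k$, $j\ge0$, are orthogonal on circles. Near infinity, the squared norm of $w^j\,dw^k$ is a constant times the Lebesgue integral of $|w|^{2j+2(1-k)(\beta-1)}$. This is finite if and only if $j+1<(k-1)(\beta-1)$. So the kernel is nonzero exactly when $(k-1)(\beta-1)>1$.

Suppose $k\notin\{0,1\}$. Then $\beta_0=k/(k-1)$ is positive. The kernel is zero on $X_{\beta_0}$, but it contains some $s\ne0$ on $X_\beta$ for values of $\beta$ arbitrarily close to $\beta_0$. As $t\to\infty$, we have $e^{-t\cL}s=s$ on $X_\beta$, whereas $e^{-t\cL}L_{\mathrm{id}}s\to0$ on $X_{\beta_0}$. Thus $\omega(\eps)\ge e^{-\eps}$ for arbitrarily small strains $\eps$, which contradicts (c).

\paragraph{Step 5: conclusion.}
In all dimensions we now have $Q_{01}=Q_{01}^2=-J_{01}^2$. So every weight of $V$ has all its coordinates in $\{0,\pm1\}$. The dominant weights of $SO(d)$ with this property are $(1,\dots,1,0,\dots,0)$ and, for even $d$, $(1,\dots,1,-1)$. All the corresponding representations occur in $\bigwedge\mathbb C^d$. Hence $V$ embeds $SO(d)$-equivariantly in a sum of copies of $\bigwedge\R^d$. The same holds for $O(d)$, by inducing from $SO(d)$ and using $\bigwedge^j\R^d\otimes\det\cong\bigwedge^{d-j}\R^d$.

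Finally, $\cQ$ agrees with the Weitzenb\"ock term on $(e_0\wedge e_1)^{\otimes2}$, and so on its $H$-orbit. This orbit spans the curvature tensors, since a curvature tensor orthogonal to it has zero sectional curvatures. Therefore $\cL$ is of Hodge type. \qed

\section{Collapse of Geodesic Layers}\label{app:collapse}

We deduce Theorem~\ref{thm:collapse} from the following lemma.

\begin{lemma}\label{lem:freeze}
Let $(X,g)$ be closed and $\eta,T>0$. There is a smooth metric within strain $\eta$ of $g$ whose unit speed geodesics stay within distance $\eta$ of their starting points up to time $T$, except for initial conditions of Liouville measure at most $\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Let $g_n$ be given by the lemma with $\eta=1/n$ and $T=n$. For continuous scalar $x$ and fixed $a\in G$, we have $x(u\cdot a)\to x(u)$ in $L^2$. Since $u\mapsto u\cdot a$ preserves measure, this extends to all scalar $x\in L^2$. Dominated convergence in $a$ gives the first assertion. The second follows by induction on the layers, because they are Lipschitz uniformly in $n$ and each limit is again a scalar signal.
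\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
We work first in $\R^d$.

\emph{A weak lens.} Consider the metric $e^{2f(y)}|dy|^2$, where $f$ is smooth and radial, vanishes for $|y|\ge1$, and has negative radial derivative for $0<|y|<1$. We scale $f$ so that it is as small as we wish and $|\nabla f|\le1/10$. The Euclidean curvature vector of a geodesic is the normal component of $\nabla f$. A geodesic entering the unit ball with direction $w$ and impact parameter $b\perp w$, $0<|b|<1$, therefore stays in the plane of $w$ and $b$, and leaves after a Euclidean length less than $3$. By conservation of angular momentum it is never radial, so its curvature has constant sign. It is thus deflected by an angle $\vartheta(|b|)\in(0,3/10]$. Shrinking the lens to radius $r$ changes neither this angle nor the strain.

\emph{A random flight.} Let $Y_t$ start at $0$ with direction $w_0$ and move at unit speed. At rate $\lambda v_{d-1}$, deflect its direction $w_t$ as the lens would, with $b$ uniform in the unit ball of $w_t^\perp$. By symmetry,
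\[
\mathbb E\langle w_t,w_s\rangle=e^{-c\lambda|t-s|},\qquad c=\int_{|b|<1}\big(1-\cos\vartheta(|b|)\big)\,db>0 .
\]
Hence $\mathbb E|Y_t|^2\le2t/(c\lambda)$. Let $\eta_1>0$. Since $Y$ is $1$-Lipschitz, Chebyshev's inequality on a finite grid of times lets us fix $\lambda$ so that
\begin{equation}\label{eq:flight}
\mathbb P\big(\textstyle\sup_{t\le T}|Y_t|<\eta_1\big)>1-\eta_1 .
\end{equation}
A \emph{history} consists of an integer $m\ge0$, positive lengths $s_0,\dots,s_m$ with sum $T$, and impact parameters $b_1,\dots,b_m$. The history of $Y$ has density $\lambda^me^{-\lambda v_{d-1}T}$ with respect to $ds\,db=ds_0\cdots ds_{m-1}\,db_1\cdots db_m$.

\emph{Many small lenses.} Take a Poisson process $\mathcal C$ of intensity $\mu=\lambda r^{1-d}$. Place a lens of radius $r$ at each point of $\mathcal C$ that has no other point within distance $2r$. This defines a smooth metric. Let $E$ be the event that its geodesic from $(0,w_0)$ stays in $B(0,\eta_1)$ up to time $T$.

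A history determines a path: move freely for a length $s_0$, cross a lens of radius $r$ with impact parameter $rb_1$, move freely for a length $s_1$, and so on. Let $c_1,\dots,c_m$ be the centres of these lenses. If the free segment before the $i$-th lens starts at $o$ with direction $w$, then
\[
c_i=o+s_{i-1}w+r\big(\sqrt{1-|b_i|^2}\,w-b_i\big).
\]
So the map from histories to centres is injective and triangular, with Jacobian $r^{m(d-1)}$.

Call a history \emph{good} if its closed lenses are disjoint, each lens meets only its two adjacent free segments, and the path lies in $B(0,\eta_1)$. Let $\mathcal N$ be the union of the closed $r$-neighbourhoods of the free segments and the closed balls of radius $2r$ about the $c_i$. Then
\[
\mu|\mathcal N|\le\lambda v_{d-1}T+C\lambda(m+1)r .
\]
If a history is good and $\mathcal C\cap\mathcal N=\{c_1,\dots,c_m\}$, then its path is the true geodesic, followed until it has travelled a length $T$ outside the lenses. So $E$ occurs, and at most one history has this property for a given $\mathcal C$. By the multivariate Mecke formula \citep[Chapter~4]{lp}, the expected number of such histories is $\sum_m\mu^m\int_{\mathrm{good}}e^{-\mu|\mathcal N|}\,dc_1\cdots dc_m$. Therefore
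\[
\mathbb P(E)\ge\sum_{m\ge0}\int_{\mathrm{good}}\lambda^me^{-\mu|\mathcal N|}\,ds\,db .
\]

As $r\to0$, the path of a fixed history converges to the polygon traced by $Y$. Consecutive edges of this polygon are not parallel. For a turning point to lie on the line of a non-adjacent edge is therefore a nontrivial linear condition on $s_0,\dots,s_{m-1}$. So almost every history whose polygon lies in the open ball $B(0,\eta_1)$ is good for all small $r$. Fatou's lemma and \eqref{eq:flight} give $\mathbb P(E)>1-\eta_1$ for all small $r$.

\emph{Transfer to $X$.} By Vitali's theorem, finitely many disjoint small closed balls cover all but an arbitrarily small volume of $X$. Using normal coordinates and cut-offs, we make the metric Euclidean on these balls, at the cost of an arbitrarily small strain.

The law of the random metric is invariant under Euclidean motions. By Fubini's theorem, for each of our balls there is a realization in which a fraction at least $1-\eta_1$ of the initial points and directions in that ball give geodesics that move less than $\eta_1$ up to time $T$. Insert this realization in the ball, omitting the lenses not contained in it. Among the geodesics just described, the omission affects only those that start within $\eta_1+2r$ of the boundary. Distances and Liouville measures of all the metrics involved are comparable, so taking $\eta_1$ and then $r$ small enough proves the lemma.
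\end{proof}

\end{document}
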